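# Nearly Optimal High-Order Command Filtering With a Fixed Number of Time-Varying First-Order Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A command filter buys smoothness at the price of lag. We ask how far time-varying gains can lower this price when a noise-free command with $|\dot r|\le L$ must be followed by an output with $|y^{(n)}|\le U$. Write the worst-case error as $\gamma(n-1)L(L/U)^{1/(n-1)}$. First-order filters in series that share one gain schedule need at least $n-1$ stages, and with $n-1$ stages $\gamma\ge1$. With separate nonnegative periodic gains, two stages suffice for every $n$. As $n\to\infty$ with $N\ge2$ fixed, $N$ such stages attain $\gamma\le\frac2\pi+\frac{15+\ln N}{\pi(N-1)}$. In the same limit, every linear or nonlinear filter with $N$ states depending continuously on the command has $\gamma\ge\frac2\pi+\frac1{\pi(N+1)}$. The cost of having only $N$ states is thus determined up to a logarithmic factor.

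## I. Introduction

Backstepping design for a plant of order $n$ uses $n$ derivatives of the reference. Dynamic surface control [2], command filtered backstepping [3] and differentiator based designs [4], [5] replace differentiation by filtering. Ye and Song [1] introduced the first-order filters
$$\delta_i\dot{\hat\alpha}_i=\mu(t)(\alpha_i-\hat\alpha_i),$$
which share a bounded time-varying gain $\mu$. They assume only that the command and its first derivative are known, bounded and continuous, and their aim is low complexity at high order. This raises two questions. How much accuracy can time variation add to first-order filters, and how few filters are enough?

Several related limits are known. For linear time-invariant filters of unrestricted dimension, the trade-off between error and $n$-th derivative is a case of Stechkin's problem on the half-line, which is dual to the Landau–Kolmogorov inequality [6], [7]. Optimal causal differentiators of every order were recently obtained in [8]. Chains of moving averages generate smooth trajectories [9], but each stores an interval of the past. These results do not give a trade-off against the number of states. On time variation itself, [10] bounds the accuracy of prescribed-time regulation under a gain budget, and [11] shows that switching cannot raise the throughput of a positive cascade with a bottleneck.

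We study the filters of [1] connected in series on the command, and compare them with all filters of the same dimension. The contributions are as follows.

- **A limit for a common gain.** At least $n-1$ stages are needed, and $n-1$ stages give $\gamma\ge1$. With any number of stages and $1\le\mu\le\bar\mu$, one has $\gamma\ge0.914\,(2\bar\mu)^{-1/(n-1)}$.
- **A construction with staggered gains.** The number of stages need not depend on $n$. For large $n$, ten stages outperform every constant-gain cascade, however long.
- **A nearly matching lower bound.** For fixed $N$ and $n\to\infty$, the excess of $\gamma$ over $2/\pi$ is $O(N^{-1}\ln N)$ for our cascades. It is at least of order $N^{-1}$ for all continuous $N$-state filters.

To our knowledge, these results are new. The tools are classical. The lower bound combines Bode's relation between attenuation and delay [12] with the Borsuk–Ulam argument for nonlinear widths [13]. The construction realizes a generalized hold [14] through Pólya's Wronskian factorization [15] and an analogue of Schoenberg's exponential splines [16]. Its pulse uses zero placement for entire functions [17], the substitution behind the Kaiser window [18], and the saddle-point method [19].

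## II. Problem Formulation

An *$N$-state filter* is a system
$$\dot\xi=\mathcal F(t,\xi,r,\dot r),\qquad y=\mathcal G(t,\xi,r,\dot r),\qquad \xi\in\mathbb R^N,\tag{1}$$
with a fixed initial state. An *$N$-stage cascade* is the special case
$$\dot{\hat\alpha}_i=\mu_i(t)(\hat\alpha_{i-1}-\hat\alpha_i),\quad \hat\alpha_i(0)=0,\quad i=1,\dots,N,\tag{2}$$
where $\hat\alpha_0=r$, $y=\hat\alpha_N$, and the gains $\mu_i\ge0$ are continuous and independent of $r$.

**Assumption 1.** The command $r\in C^1[0,\infty)$ is bounded, $r(0)=0$, and $|\dot r|\le L$. No common bound on $|r|$ is imposed.

**Assumption 2.** Solutions of (1) exist and are unique in forward time. For each $t$, the state $\xi(t)$ depends continuously on $r\in C^1[0,t]$.

Let $n\ge2$ and $L,U,\mathcal E>0$. A filter *meets the specification* $(n,L,U,\mathcal E)$ if there is a time $T$ such that, for every command,
$$|y-r|\le\mathcal E,\qquad |y^{(n)}|\le U\qquad\text{on }[T,\infty).\tag{3}$$
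The second condition means that $y^{(n-1)}$ exists and is $U$-Lipschitz. The *lag index* of the specification is
$$\gamma=\frac{\mathcal E}{(n-1)L}\Big(\frac UL\Big)^{1/(n-1)}.\tag{4}$$
It is invariant under scaling of time and amplitude, so we take $L=U=1$ in all lower bounds. Let $\gamma^{\rm all}_{N,n}$ and $\gamma^{\rm cas}_{N,n}$ be its infima over the specifications met by filters (1) and by cascades (2), respectively.

**Remark 1.** A residual error is unavoidable. Consider $n\ge2$ integrators with state $x$, and let $r$ approach a triangular wave by rounding successive corners ever more tightly. If $x_1-r\to0$ with $x_2$ and $\dot x_2$ bounded, the Arzelà–Ascoli theorem makes that wave continuously differentiable, which is false. Hence zero-error tracking with bounded signals, as stated in [1, Theorem 1], cannot hold for every command allowed there.

We use the Butterworth polynomials
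$$B_k(z)=\prod_{j=1}^k(z+e^{\mathrm i\theta_j}),\qquad \theta_j=\frac{(2j-1-k)\pi}{2k}.$$
They satisfy $B_k(0)=1$, $|B_k(\mathrm i\omega)|^2=1+\omega^{2k}$ and $B_k'(0)=\sum_j\cos\theta_j=kd_k$, where
$$d_k=\frac1{k\sin(\pi/2k)},\qquad \frac2\pi\le d_k\le\frac2\pi+\frac{1-2/\pi}{k^2}.\tag{5}$$
The last inequality holds because $x/\sin x$ is a power series in $x^2$ with positive coefficients.

**Lemma 1.** For $z=x+\mathrm i\omega$ with $x\ge0$:

(a) $|B_k(z)|\ge\max\{1,B_k(x),|z|^k\}$;

(b) $\ln B_k(x)\ge k(2x/\pi-x^2/2)$;

(c) $0\le\operatorname{Re}\,(B_k'/B_k)(z)\le k\big(1+\frac2\pi+\frac1\pi\ln k\big)$.

*Proof:* (a) The maximum principle bounds $|1/B_k|$ and $|z^k/B_k|$ by $1$. Also, $\ln|B_k|$ is the Poisson integral of an even function that increases with $|\omega|$. It is therefore smallest on each vertical line at $\omega=0$.

(b) Use $|x+e^{\mathrm i\theta}|\ge1+x\cos\theta$ and $\ln(1+t)\ge t-t^2/2$.

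(c) The function is bounded and harmonic, so it suffices to treat $z=\mathrm i\omega$ with $\omega\ge0$. There it equals
$$\sum_j\frac{\cos\theta_j}{\cos^2\theta_j+(\omega+\sin\theta_j)^2}.$$
A term with $\theta_j\ge0$ is at most $1$. A term with $\theta_j<0$ is at most $1/\cos\theta_j\le1+\frac{2k}{(2j-1)\pi}$. Finally, $\sum_{j\le k/2}(2j-1)^{-1}\le1+\frac12\ln k$. ∎

The next lemma is a time-domain form of the attenuation–delay relation.

**Lemma 2.** Fix $0<d<2/\pi$ and let $n$ be sufficiently large. If $f^{(j)}(0)=0$ for $j<n$, and $|f^{(n)}|\le2$ and $|f(t)|\le2n+2t$ on $[0,\infty)$, then $|f(dn)|\le1$.

*Proof:* Let $Z$ be the Laplace transform of $f(t)e^{-t/n}$. On $\operatorname{Re}s\ge0$ we have $|Z(s)|\le\min\{4n^2,\,2n|s|^{-n}\}$. Thus $B_nZ$ is bounded, and the maximum principle gives $|B_nZ|\le6n^2$.

Put $\sigma=2/\pi-d$. Splitting at $|\omega|=2$ and using Lemma 1(a) with $B_n(\sigma)\le2^n$, we get
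$$\int_{\mathbb R}|B_n(\sigma+\mathrm i\omega)|^{-1}d\omega\le 8/B_n(\sigma).$$
Laplace inversion on $\operatorname{Re}s=\sigma$ and Lemma 1(b) give $|f(dn)|\le Cn^2e^{-n\sigma^2/2}$ with an absolute constant $C$. ∎

**Corollary 1.** Take $d,n$ as in Lemma 2 and put $D=dn$. If a filter meets $(n,1,1,\mathcal E)$ with $\mathcal E\le n$, then every command satisfies
$$|y(t+D)-r(t)|\le\mathcal E-D+3,\qquad t>T.\tag{6}$$

*Proof:* Let $r_\pm$ agree with $r$ up to time $t$ and have slope $\pm1$ on $[t+1,t+D]$. Then $\pm(r_\pm(t+D)-r(t))\ge D-2$. By causality and (3), Lemma 2 applies to $(y_\pm-y)(t+\cdot)$. Therefore $\pm(y(t+D)-r(t))\ge D-3-\mathcal E$. ∎

## III. Main Results

### A. Command filters with a common gain

We need the following consequence of Kolmogorov's comparison theorem [20]. If $|f|\le A$ and $|f^{(n)}|\le1$ on $\mathbb R$, and $f$ passes from $-A$ to $A$ in time at most $\pi/\omega$, then $A\le\frac\pi2\omega^{-n}$.

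**Proposition 1.** Let a cascade with $\mu_i=\mu(t)/\delta_i$, $\delta_i>0$, meet a specification with lag index $\gamma$.

(i) Then $N\ge n-1$. If $N=n-1$, then $\gamma\ge1$.

(ii) If $1\le\mu\le\bar\mu$, then $\gamma\ge0.914\,(2\bar\mu)^{-1/(n-1)}$ for every $N$.

*Proof:* Put $\Theta(t)=\int_0^t\mu$ and $\delta=\sum_i\delta_i$. A ramp $r=(t-t_0)_+$ with $t_0>T$ is a locally uniform limit of commands, so its output also satisfies (3). Along it, $r\ge\hat\alpha_1\ge\dots\ge\hat\alpha_N\ge r-\mathcal E$. Since $\frac d{dt}\sum_i\delta_i\hat\alpha_i=\mu(r-y)\le\mu\mathcal E$, we obtain
$$\liminf_{t\to\infty}\Theta(t)/t\ge\delta/\mathcal E.\tag{7}$$

(i) As $\tau\downarrow0$, the ramp response is
$$y(t_0+\tau)=\frac{\mu(t_0)^N}{\prod_i\delta_i}\frac{\tau^{N+1}}{(N+1)!}+o(\tau^{N+1}),$$
whereas (3) gives $|y(t_0+\tau)|\le\tau^n/n!$. If $N<n-1$, then $\mu$ vanishes after $T$, contradicting (7). If $N=n-1$, then $\mu\le(\prod_i\delta_i)^{1/N}\le\delta/N$ after $T$, and (7) gives $\mathcal E\ge n-1$.

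(ii) Let $\beta=\max_{x>0}\frac{\ln(1+x^2)}{2x}<0.4024$. For $\omega>0$, put $\nu=\omega/\max\{1,\delta/\mathcal E\}$ and $r=\sin(\nu\Theta)/(\nu\bar\mu)$. The cascade is time-invariant in the clock $\Theta$. Hence $y=A\sin(\nu\Theta+c)+o(1)$, where
$$A=\frac1{\nu\bar\mu}\prod_i(1+\delta_i^2\nu^2)^{-1/2}\ge\frac{e^{-\beta\omega\mathcal E}}{\omega\bar\mu}.$$
By (7) and $\mu\ge1$, there are arbitrarily late half-waves of duration at most $\pi/\omega+o(1)$. Apply the comparison theorem to a locally uniform limit of the corresponding shifts of $\pm y$. This gives $\omega^{n-1}e^{-\beta\omega\mathcal E}\le2\bar\mu$. Choose $\omega=(n-1)/(\beta\mathcal E)$ and note that $1/(e\beta)>0.914$. ∎

### B. Command filters with staggered gains

Fix an integer $p\ge1$ and $\iota\in(0,1)$. Let $\phi\in C^{p-1}(\mathbb R)$ be a probability density that is positive exactly on $(0,W)$. Write $\bar\phi$ for its mean and put $h=W/(p-\iota)$. We call $\phi$ a *$(p,\iota)$-positive pulse* if
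$$\det\big[\phi^{(i-1)}(t_l)\big]_{i,l=1}^j>0\tag{8}$$
whenever $j\le p$ and the points $W>t_1>\dots>t_j>0$ differ by multiples of $h$.

Given such a pulse, choose $0<\rho_0<\dots<\rho_p<1$ with $\sum_{j=0}^p\rho_j/(1-\rho_j)\le\iota$. For $1\le j\le p$, define
$$\psi_j(t)=\sum_{l\in\mathbb Z}\rho_j^{\,l}\phi(t-lh),\qquad \Psi_j(t)=\int_t^\infty\psi_j .$$
Let $w_j=\operatorname{Wr}(\psi_1,\dots,\psi_j)$ and $V_j=\operatorname{Wr}(\Psi_1,\dots,\Psi_j)$ be the Wronskians, with $w_0=V_0=1$. We use $N=p+1$ stages with gains
$$\mu_{N+1-j}=\frac{w_jV_{j-1}}{w_{j-1}V_j},\qquad j=1,\dots,p.\tag{9}$$
The first gain $\mu_1$ is any continuous nonnegative $h$-periodic function that vanishes on $[0,(1-\iota)h]$ and has $\int_0^h\mu_1=-\ln\rho_0$.

**Proposition 2.** The gains (9) are continuous, nonnegative and $h$-periodic. If $\phi^{(n-2)}$ is Lipschitz, the cascade satisfies (3) with $T=0$ and
$$\mathcal E=L\big(\bar\phi+(1+2\iota)h\big),\qquad U=Lph\,\|\phi^{(n-1)}\|_\infty.\tag{10}$$

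*Proof:* *Step 1: Signs.* The Cauchy–Binet formula gives
$$w_j(t)=\sum_{l_1<\dots<l_j}\det\big[\phi^{(i-1)}(t-l_mh)\big]_{i,m}\,\det\big[\rho_i^{\,l_m}\big]_{i,m}.$$
The second factor is a generalized Vandermonde determinant, so it is positive. The first is positive if all its points lie in $(0,W)$, and zero otherwise.

Exactly $p$ points $t-lh$ lie in $(0,W)$ when $t\bmod h\in(0,(1-\iota)h)$, and exactly $p-1$ do otherwise. Hence $w_j>0$ for $j<p$. Moreover, $w_p$ is positive on $(0,(1-\iota)h)$ and zero on $[(1-\iota)h,h]$.

Write $\Psi$ for the list $\Psi_1,\dots,\Psi_{j-1}$. Jacobi's identity states that
$$\operatorname{Wr}\big(\operatorname{Wr}(\Psi,g),\operatorname{Wr}(\Psi,f)\big)=V_{j-1}\operatorname{Wr}(\Psi,g,f).\tag{11}$$
Note that $\operatorname{Wr}(\Psi_1,\dots,\Psi_j,1)=w_j$, and put $X_j=V_j/w_{j-1}$. Taking $g=1$ and $f=\Psi_j$ gives
$$\dot X_j=-V_{j-1}w_j/w_{j-1}^2.$$
If $V_{j-1}>0$, then $X_j$ is nonincreasing and nonconstant. It also satisfies $X_j(t+h)=\rho_jX_j(t)$, so it is positive. By induction, all $V_j$ are positive. The gains (9) equal $-\dot X_j/X_j$ and have the stated properties.

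*Step 2: Step response of stages $2,\dots,N$.* For $0\le j<p$, define $\mathcal L_jf=\operatorname{Wr}(\Psi_1,\dots,\Psi_j,f)/w_j$. Taking $g=\Psi_j$ in (11) gives, for $1\le j\le p$,
$$\Big(\frac d{dt}+\mu_{N+1-j}\Big)\mathcal L_{j-1}f=\frac{V_{j-1}}{w_{j-1}V_j}\operatorname{Wr}(\Psi_1,\dots,\Psi_j,f).\tag{12}$$
For $j<p$, the right side is $\mu_{N+1-j}\mathcal L_jf$. Now take $f=S$, where
$$S=1-\sum_{j=1}^pA_j\Psi_j,\qquad A_j=\frac{\rho_j^{p-1}\prod_{i=1}^p(1-\rho_i)}{\prod_{1\le i\le p,\ i\ne j}(\rho_j-\rho_i)}.$$
For $j=p$, the right side of (12) is then $\mu_2$. Thus $\hat\alpha_{N-j}=\mathcal L_jS$ solves stages $2,\dots,N$ with input $1$.

Put $q_l=\sum_jA_j\rho_j^{\,l}$. By partial fractions, $q_l=0$ for $-p<l<0$, and
$$\sum_{l\ge0}q_lz^l=\prod_{j=1}^p\frac{1-\rho_j}{1-\rho_jz}.$$
So $(q_l)_{l\ge0}$ is a probability distribution with mean $\sum_{j\ge1}\rho_j/(1-\rho_j)$. Since $W<ph$,
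$$S(t)=\sum_{l\ge0}q_l\int_{-\infty}^{t-lh}\phi,\qquad t\ge0.\tag{13}$$
The derivatives of $S$ of order less than $p$ vanish at $0$, so this solution starts from rest. Hence (13) is the step response. We extend it by zero to $t<0$.

*Step 3: The whole cascade.* Extend $r$ and $\hat\alpha_1$ by zero to negative times, and put $c_l=\hat\alpha_1(lh)$. Then $c_l=\rho_0c_{l-1}+(1-\rho_0)\bar r_l$, where $\bar r_l$ is an average of $r$ over $[(l-\iota)h,lh]$ with weights independent of $l$. Consequently,
$$|c_l-c_{l-1}|\le Lh,\qquad |c_l-r(lh)|\le Lh\Big(\iota+\frac{\rho_0}{1-\rho_0}\Big).$$
The gain $\mu_2$ vanishes whenever $\mu_1$ is nonzero. The second stage therefore behaves as if its input were $c(t)=c_{\lfloor t/h\rfloor}$. By periodicity,
$$y(t)=\sum_l(c_l-c_{l-1})S(t-lh)=\int_0^\infty\dot S(\tau)c(t-\tau)\,d\tau.$$
Thus $|y-r|\le\sup|c-r|+L\int_0^\infty\tau\dot S(\tau)d\tau$, which gives the error bound in (10).

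By (13), $\dot y$ is a combination of the translates $\phi(t-lh)$ with coefficients of modulus at most $Lh$. At most $p$ translates are nonzero at any time, which gives the derivative bound. ∎

**Remark 2.** The derivatives of $y$ can be read from the state. While $\hat\alpha_1$ is held, $y-\hat\alpha_1$ is a fixed combination of $\Psi_1,\dots,\Psi_p$. Its coefficients are obtained from the current state through the triangular matrix $[\mathcal L_{i-1}\Psi_j]$, whose diagonal entries are $X_j>0$. In the rest of the period, the same holds with $\hat\alpha_2$ and $p-1$ in place of $\hat\alpha_1$ and $p$. Hence $y,\dots,y^{(n)}$ are linear functions of the $N$ states with bounded periodic coefficients.

### C. Pulse design and near optimality

Condition (8) holds when the pulse is locally close to an exponential whose rate decreases along the pulse.

**Lemma 3.** Fix $p$, $\iota$ and a decreasing homeomorphism $\lambda:(0,1)\to\mathbb R$. Let $\phi_n\in C^{p-1}(\mathbb R)$ be probability densities, positive exactly on $(0,W_n)$. Suppose that, uniformly in $x\in(0,1)$,
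$$\frac{\phi_n^{(j)}(xW_n)}{\phi_n(xW_n)}=\lambda(x)^j+o\big((1+|\lambda(x)|)^j\big),\qquad j<p.\tag{14}$$
Then $\phi_n$ is $(p,\iota)$-positive for all large $n$.

*Proof:* Put $x_l=t_l/W_n$ and $\chi_l=\arctan\lambda(x_l)$. Divide column $l$ of (8) by $\phi_n(t_l)(1+\lambda(x_l)^2)^{(j-1)/2}$. The entries become bounded, and Vandermonde's formula gives the determinant $\prod_{i<l}\sin(\chi_l-\chi_i)+o(1)$.

The differences $x_i-x_l$ lie in $[\frac1{p-\iota},\frac{p-1}{p-\iota}]\subset(0,1)$. Also, $\arctan\lambda$ extends to a homeomorphism of $[0,1]$ onto $[-\pi/2,\pi/2]$. By compactness, each sine has a positive lower bound. ∎

**Proposition 3.** Fix $k,p\ge1$ and $\iota\in(0,1)$, and put $\kappa=2+\frac1\pi\ln k$. For all large $n$, there is a $(p,\iota)$-positive pulse $\phi\in C^{n-1}(\mathbb R)$ with
$$W=2\kappa(n+7),\qquad\bar\phi\le(d_k+\iota)n,\qquad\|\phi^{(n-1)}\|_\infty\le e^{\iota n}.$$

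*Proof:* Put $M=n+7$ and fix $\varepsilon\in(0,1)$, to be chosen in Step 4. The positive constants $c,C$ may depend on $k,p,\varepsilon$, but not on $M$ or on the point $\sigma$ used below.

*Step 1: An entire function.* On $\operatorname{Re}z\ge0$, let $Q(z)=\kappa z-k^{-1}\ln B_k(z)$, with $Q(0)=0$. For $x=\operatorname{Re}z$, Lemma 1 gives
$$\tfrac13\le\operatorname{Re}Q'(z)\le\kappa,\qquad \operatorname{Re}Q(z)\le\min\{Q(x),\ \kappa x-\ln_+|z|\}.\tag{15}$$
Since $\operatorname{Re}Q$ is largest on each vertical line at its real point, $Q''\ge0$ on $(0,\infty)$.

The phase $\vartheta(\omega)=\operatorname{Im}Q(\mathrm i\omega)$ has derivative in $[\frac13,\kappa]$. Define $\omega_l$ by $M\vartheta(\omega_l)=l\pi$, and set
$$F(z)=\prod_{l\ge1}\Big(1+\frac{z^2}{\omega_l^2}\Big),\qquad R=\ln F-MQ\quad(\operatorname{Re}z>0).$$
Let $P_z(\omega)=(z+\mathrm i\omega)^{-1}+(z-\mathrm i\omega)^{-1}$. Then $F'/F=\sum_{l\ge1}P_z(\omega_l)$, while the Poisson formula for the bounded function $Q'$ gives $MQ'(z)=\int_0^\infty P_z\,d(M\vartheta/\pi)$. Each interval $[\omega_{l-1},\omega_l]$ has unit mass, so
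$$|R'(z)|\le\int_0^\infty|P_z'(\omega)|\,d\omega\le\frac{\pi}{\operatorname{Re}z}.\tag{16}$$
Integrating along a hyperbolic geodesic, we get for $a>0$
$$|R(z)-R(a)|\le\pi\ln\frac{(|z|+a)^2}{a\operatorname{Re}z}.\tag{17}$$
Since $F$ is even, $G(s)=F(\sqrt{s^2+\varepsilon^2})$ is entire.

*Step 2: Bounds on vertical lines.* For real $\sigma$ and $v$, write
$$a=\sqrt{\sigma^2+\varepsilon^2},\qquad s=\sigma+\mathrm iav,\qquad z=\sqrt{s^2+\varepsilon^2},\quad\operatorname{Re}z\ge0.$$
The identity $2(\operatorname{Re}z)^2=|z^2|+\operatorname{Re}z^2$ shows that $|\sigma|\le\operatorname{Re}z\le a$, with $\operatorname{Re}z<a$ when $v\ne0$. Thus
$$H(\sigma,v):=Q(a)-\operatorname{Re}Q(z)>0\qquad(v\ne0).$$
The point $z'=z+\varepsilon/M$ satisfies $\operatorname{Re}z'\ge a/M$ and $|z'|\le a(2+|v|)$. Also $|F(z)|\le|F(z')|$, because all zeros of $F$ are imaginary. By (15) and (17),
$$|G(s)|/G(\sigma)\le CM^\pi(1+|v|)^{2\pi}e^{-MH(\sigma,v)}.\tag{18}$$

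For large $|s|$, we have $\operatorname{Re}Q(z)=\kappa|\sigma|-\ln|s|+O(1/|s|)$. Hence $H-\frac12\ln(1+v^2)\to0$ uniformly in $v$ as $|\sigma|\to\infty$. For bounded $\sigma$, $H=\ln|v|+O(1)$ as $|v|\to\infty$. By compactness, each $v_0>0$ therefore admits $c>0$ with
$$H(\sigma,v)\ge c\ln(1+v^2),\qquad\sigma\in\mathbb R,\ |v|\ge v_0.\tag{19}$$

Define the real function
$$g(t)=\frac1{2\pi}\int_{\mathbb R}G(\sigma+\mathrm i\omega)e^{(\sigma+\mathrm i\omega)t}d\omega.$$
By (15) and (18), $G(\sigma+\mathrm i\omega)=O(|\omega|^{2\pi-M})$ locally uniformly in $\sigma$. So $g$ is independent of $\sigma$, and $g\in C^{M-8}=C^{n-1}$. For fixed large $M$, (17)–(19) give $g(t)=O(a^{1+\pi}e^{M\kappa a+\sigma t})$ as $|\sigma|\to\infty$. Hence $g$ vanishes outside $(-M\kappa,M\kappa)$, and $G(s)=\int g(t)e^{-st}dt$.

*Step 3: A uniform saddle point.* Put $\Lambda(s)=Q(\sqrt{s^2+\varepsilon^2})$. Then
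$$\Lambda'(\sigma)=Q'(a)\frac\sigma a,\qquad b(\sigma):=a^2\Lambda''(\sigma)=Q''(a)\sigma^2+Q'(a)\frac{\varepsilon^2}a.$$
The function $b$ is positive and tends to $1$ as $|\sigma|\to\infty$, so $c\le b\le C$. In particular, $\Lambda'$ increases from $-\kappa$ to $\kappa$. Given $|t|<M\kappa$, choose $\sigma$ with $t=-M\Lambda'(\sigma)$. Then
$$g^{(j)}(t)=\frac{aG(\sigma)e^{\sigma t}}{2\pi}\int_{\mathbb R}(\sigma+\mathrm iav)^jJ(v)\,dv,\qquad J(v)=\frac{G(\sigma+\mathrm iav)}{G(\sigma)}e^{\mathrm iavt}.$$

For complex $|v|\le\frac14$, we have $|z-a|\le a/2$. On this disc, (16) gives $|R(z)-R(a)|\le C|v|$. We also have $|\Lambda'''(s)|\le Ca^{-3}$ there. This follows from compactness for bounded $\sigma$, and from the analyticity of $\Lambda(s)\mp\kappa s+\ln(\pm s)$ at infinity for large $\pm\sigma$. Therefore
$$\ln J(v)=-\tfrac12Mb(\sigma)v^2+O(M|v|^3+|v|).$$
Fix $v_0$ so small that $|J(v)|\le Ce^{-Mbv^2/4}$ for real $|v|\le v_0$. By (18) and (19), the range $|v|\ge v_0$ contributes an exponentially small amount. Rescaling $v$ by $\sqrt M$ now gives, uniformly in $\sigma$,
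$$\sqrt M\int J\,dv=\sqrt{2\pi/b}+o(1),\qquad \sqrt M\int|v|^j|J|\,dv=o(1)\quad(1\le j<p).$$
So, for large $M$, $g>0$ on $(-M\kappa,M\kappa)$, and uniformly on this interval
$$g^{(j)}(t)/g(t)=\sigma^j+o\big((1+|\sigma|)^j\big),\qquad j<p.\tag{20}$$

*Step 4: Moving the mass forward.* Put $\eta=\sqrt\varepsilon$, $W=2M\kappa$ and
$$\phi(t+M\kappa)=g(t)e^{-\eta t}/G(\eta).$$
This is a probability density. By (20) and Leibniz's rule, it satisfies (14) with $\lambda(x)=\sigma-\eta$, where $\Lambda'(\sigma)=\kappa(1-2x)$. This $\lambda$ does not depend on $M$, so Lemma 3 makes $\phi$ a $(p,\iota)$-positive pulse.

By (16),
$$\bar\phi=M\kappa-G'(\eta)/G(\eta)=M\big(\kappa-\Lambda'(\eta)\big)+O(1).$$
As $\varepsilon\to0$, we have $\Lambda'(\eta)\to Q'(0)=\kappa-d_k$.

On the line $s=\eta+\mathrm i\omega$, we have $a=\sqrt{\varepsilon+\varepsilon^2}$ and $|z|\ge|\omega|$. Thus (15) gives $H\ge\ln_+|\omega|-\kappa a$. By (18),
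$$\|\phi^{(n-1)}\|_\infty\le\frac1{2\pi}\int_{\mathbb R}|\omega|^{M-8}\frac{|G(\eta+\mathrm i\omega)|}{G(\eta)}d\omega\le CM^\pi e^{M\kappa\sqrt{2\varepsilon}}.$$
Choose $\varepsilon$ small and then $n$ large. ∎

We can now state the main result.

**Theorem 1.** Under Assumptions 1 and 2, for every fixed $N\ge2$,
$$\frac2\pi+\frac1{\pi(N+1)}\le\liminf_{n\to\infty}\gamma^{\rm all}_{N,n}\le\limsup_{n\to\infty}\gamma^{\rm cas}_{N,n}\le\frac2\pi+\frac{15+\ln N}{\pi(N-1)}.$$
The upper bound is obtained with continuous nonnegative periodic gains and $T=0$.

*Proof:* *Step 1: Lower bound.* Fix $0<d<2/\pi$, let $n$ be large, and put $D=dn$ and $\ell=D/(2N+1)$. We show that every $N$-state filter meeting $(n,1,1,\mathcal E)$ has
$$\mathcal E\ge D+\ell-4.\tag{21}$$
Since $D+\ell<n$, we may assume $\mathcal E\le n$.

Take a $C^1$ bump $\zeta$ supported in $[-\ell,\ell]$, with $|\dot\zeta|\le1$ and $\zeta(0)\ge\ell-1$. Fix $t_0>T+\ell$ and put $t_j=t_0+2j\ell$. For $\mathbf a\in\mathbb R^{N+1}$ with $\|\mathbf a\|_\infty=1$, consider the command
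$$r_{\mathbf a}(t)=\sum_{j=0}^Na_j\zeta(t-t_j).$$
All these commands vanish from time $t_0+D$ on.

The map $\mathbf a\mapsto\xi(t_0+D)$ is continuous from an $N$-sphere to $\mathbb R^N$. By the Borsuk–Ulam theorem, some pair $r_{\mathbf a},r_{-\mathbf a}$ produces the same state at that time. Their outputs then coincide on $[t_0+D,\infty)$.

Choose $j$ with $|a_j|=1$ and apply (6) to both commands at $t_j$. This gives
$$2(\ell-1)\le|r_{\mathbf a}(t_j)-r_{-\mathbf a}(t_j)|\le2(\mathcal E-D+3),$$
which is (21). Letting $n\to\infty$ and then $d\to2/\pi$, we obtain
$$\liminf_{n\to\infty}\gamma^{\rm all}_{N,n}\ge\frac2\pi\Big(1+\frac1{2N+1}\Big)\ge\frac2\pi+\frac1{\pi(N+1)}.$$

*Step 2: Upper bound.* Put $p=N-1$ and insert the pulse of Proposition 3 into Proposition 2. By (4) and (10),
$$\limsup_{n\to\infty}\gamma^{\rm cas}_{N,n}\le e^{\iota}\Big(d_k+\iota+\frac{2\kappa(1+2\iota)}{p-\iota}\Big).$$
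Take $k=\lceil\sqrt p\,\rceil$, so that $p\le k^2\le2p$, and let $\iota\to0$. By (5), the resulting bound is at most
$$\frac2\pi+\frac{5\pi-2+\ln(2p)}{\pi p}\le\frac2\pi+\frac{15+\ln N}{\pi(N-1)}.$$
The middle inequality of the theorem holds because every cascade satisfies Assumption 2. ∎

**Remark 3.** For a chain of $n$ integrators, take $u=y^{(n)}-\sum_ik_i(x_i-y^{(i-1)})$ with Hurwitz coefficients $k_i$. By Remark 2, this law needs no differentiation. All signals are bounded, $\limsup|x_1-r|\le\mathcal E$, and $\limsup|u|\le U$.

At fixed $L$ and $\mathcal E$, the level $U$ is proportional to $\gamma^{n-1}$. Hence, for every $c<\pi/2$ and all large $n$, a number of staggered stages depending only on $c$ lowers $U$ by at least the factor $c^{n-1}$ relative to $n-1$ stages with a common gain.

**Remark 4.** In [1] the filters act inside a feedback loop, whereas Proposition 1 concerns the series connection (2). The lower bound of Theorem 1 applies to a closed loop only if the plant states are counted in $N$. Our gains are bounded for each design, but two of them vanish on part of each period, and we give no bound on their peaks that is uniform in $n$.

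## IV. Examples

The following examples are analytic. Put $m=n-1$ and consider the pulse
$$\phi(t)=\frac{(2m+1)!}{(m!)^2W}\Big(\frac tW\Big)^m\Big(1-\frac tW\Big)^m,\qquad0\le t\le W.$$
Its mean is $W/2$. Rodrigues' formula for the Legendre polynomials gives $\|\phi^{(m)}\|_\infty=(2m+1)!/(m!\,W^{m+1})$.

*Two stages for every order.* For $p=1$, condition (8) is automatic, and (9) reads
$$\mu_2(t)=\frac{\phi(t)}{\int_t^\infty\phi+\rho_1/(1-\rho_1)},\qquad0\le t<h.$$
Letting $\iota\to0$ in Proposition 2 gives, for every $n\ge2$,
$$\gamma^{\rm cas}_{2,n}\le\frac3{2m}\Big(\frac{(2m+1)!}{m!}\Big)^{1/m},$$
which tends to $6/e$. By Proposition 1, two stages with a common gain meet no specification once $n\ge4$.

*Ten stages against any constant-gain cascade.* Take $W=m$. Leibniz's rule and the inequality $\frac1x+\frac1{1-x}\le4+|\lambda(x)|$ give (14) with $\lambda(x)=\frac1x-\frac1{1-x}$. Lemma 3 and Proposition 2 then yield
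$$\limsup_{n\to\infty}\gamma^{\rm cas}_{N,n}\le\frac2e\cdot\frac{N+1}{N-1}.$$
For $N=10$ this is below $0.9$. The bound in Proposition 1(ii) tends to $0.914$. So, for each fixed $\bar\mu$ and all large $n$, ten staggered stages outperform every cascade with a common gain in $[1,\bar\mu]$, whatever its length. The case $\bar\mu=1$ covers all constant gains.

## V. Conclusions

With a common gain schedule, first-order filters in series need at least $n-1$ stages to keep $n$ derivatives bounded. With staggered schedules, two stages suffice. At high order, $N$ stages reach the least excess lag available to any continuous $N$-state filter, up to a factor of order $\ln N$. We have not determined whether this logarithm is necessary, nor an explicit order beyond which the asymptotic bounds apply. Measurement noise and constraints on the peak gains also remain to be studied.
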